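# Stopping times and the price of contraction

Claude

*Autonomous unpublished manuscript*

**Summary:** For a discounted Markov decision problem with a given transition graph, we determine how many single state updates a stopping time needs to gain one discount factor of contraction. Up to a nearly logarithmic factor the number is $\sum_i 1/g_i$, where $g_i$ is the length of a shortest cycle through state $i$. Gauss–Seidel procedures, in whatever order, can be polynomially more expensive.

## 0. Introduction.

Wessels [1] attached a successive approximation procedure to every nonzero stopping time, and computed its contraction radius (see also [2]). Later stopping gives more contraction but requires more work. He proposed to characterize the stopping times that are easy to compute with, and singled out the transition memoryless ones. We ask a quantitative question: *on a given transition graph, which stopping time gives the most contraction for its work, and how much is that?*

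We count work in backups, that is, evaluations of the optimality equation in one state. Let $\Pi$ be the least number of backups per factor $\beta$ of contraction that can be guaranteed on the graph. With $N$ states, standard successive approximation pays $N$. We prove that
$$\Phi\le\Pi\le C\,\Phi\,\log(4\Phi)\log\log(4\Phi),\qquad \Phi:=\sum_i\frac1{g_i},$$
where $C$ is an absolute constant. The result holds state by state. Every procedure must back up state $i$ once per $g_i$ factors $\beta$, and one procedure meets all these bounds together, up to the factor above.

A logarithmic loss is unavoidable. When states have different costs, the worst loss is the integrality gap of the directed feedback vertex set problem, up to constants and a polynomial change of size. Transition memoryless stopping times can lose a factor of order $\sqrt N$, even if all $g_i$ are equal. Finally, a procedure that loses only $O(\log^2N)$ can be found in nearly linear time.

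Earlier work on the order of backups includes Gauss–Seidel sweeps [3], convergence rates for given asynchronous schedules [4], priority heuristics [5], and decomposition into strong components [6], which may be nested [7]. We know of no estimate of the best schedule that is sharp on every graph. For the related Bellman–Ford schedules, [8] and [9] give bounds for the worst graph of a given size, and [8] asks about individual graphs.

In method, the closest work is that on path covers by Haeupler, Jiang and Saranurak [10], [11] and on padded decompositions by Li [12]. We borrow their splitting into overlapping balls, an idea which goes back to Fineman [13]. Read in our terms, their results give an upper bound with a power of $\log N$ as loss, and with the shortest cycle of the whole graph in place of each $g_i$. A single short cycle makes such a bound void. Our choice of radii adapts Seymour's region growing [14], [15], [16], and section 5 uses the sampling and random radii of Bernstein, Nanongkai and Wulff-Nilsen [17].

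## 1. Stopping times and backups.

We have states $S=\{1,\dots,N\}$, a finite decision set $K$, transition probabilities $p^k_{ij}$, rewards $r^k_i$ and a discount factor $0<\beta<1$. A directed graph $G$ on $S$ is fixed. Loops are allowed, and every state has a successor.

A process is *on* $G$ if $p^k_{ij}>0$ only for arcs $(i,j)$. It is *free* if moreover every arc has probability one under some decision. Thus a deterministic process is free on its own transition graph.

**Notations.**

- Paths follow the arcs of $G$ and may repeat states. Cycles do not repeat states.
- $g_i$ is the length of a shortest cycle through $i$, or $\infty$ if there is none.
- A *feedback set* is a set of states that meets every cycle.
- A *word* is a finite sequence of states, and $|w|_i$ is the number of occurrences of $i$ in $w$.
- $\log$ has base 2, and the constants in $O(\cdot)$ are absolute.

**Definition 1.1.**

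a. A (finite) *go ahead set* is a nonempty finite set $A$ of paths that contains all initial segments of its members.

b. Its *stopping time* $\tau$ is the number of nonempty initial segments of the infinite path $(x_0,x_1,\dots)$ that lie in $A$.

c. Its *depth* $h(A)$ is the minimum of $\tau$. So $h(A)\ge h$ if and only if $A$ contains all paths with at most $h$ states.

The operator of $A$ is
$$(U_Av)(i)=\max_D E_D\Big(\sum_{n<\tau}\beta^nr^{k_n}_{x_n}+\beta^\tau v(x_\tau)\;\Big|\;x_0=i\Big),$$
where $D$ ranges over the history dependent decision rules and $k_n$ is the decision at time $n$. If $h(A)\ge1$, then by [1, theorem 3.1] $U_A$ has the optimal value vector as its fixed point, and its contraction radius in the supremum norm is $\nu_A=\max_{i,D}E_D(\beta^\tau\mid x_0=i)$. Hence
$$\nu_A\le\beta^{h(A)}\text{ for every process on }G,\text{ with equality for free processes.}\tag{1}$$

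The vector $U_Av$ is computed by backward induction. For $\alpha\in A$ ending in $i$, put
$$u(\alpha)=\max_k\Big[r_i^k+\beta\sum_jp^k_{ij}u(\alpha,j)\Big],\tag{2}$$
with $u(\alpha,j)=v(j)$ if $(\alpha,j)\notin A$. Then $(U_Av)(i)=u(i)$. The number $u(\alpha)$ depends only on $i$ and on the *continuation* $A/\alpha=\{\gamma\mid(\alpha,\gamma)\in A\}$, so equal continuations need to be treated only once.

**Definition 1.2.** Let a backup in state $i$ cost $c_i\ge0$.

a. $n_i(A)$ is the number of different continuations of members of $A$ that end in $i$. The *cost* of $A$ is $c(A)=\sum_ic_in_i(A)$. Likewise $c(w)=\sum_ic_i|w|_i$ for a word, and $c(X)=\sum_{i\in X}c_i$ for $X\subset S$.

b. The *price of contraction* is $\Pi(c)=\inf c(A)/h(A)$, taken over all $A$ with $h(A)\ge1$.

c. $\Phi(c)=\sum_ic_i/g_i$. For unit costs we write $\Pi$ and $\Phi$.

Since $G$ contains a cycle, $\Phi\ge1$.

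Let $B_i$ be the operator that replaces $v(i)$ by $\max_k[r^k_i+\beta\sum_jp^k_{ij}v(j)]$ and keeps the other components. Let $A_w$ be the set of paths that are subsequences, not necessarily contiguous, of the word $w$.

**Lemma 1.1.**

a. If $w=w_1\dots w_m$, then $U_{A_w}=B_{w_1}\cdots B_{w_m}$ and $n_i(A_w)\le|w|_i$.

b. Every go ahead set $A$ is contained in some $A_w$ with $|w|_i=n_i(A)$ for all $i$.

**Proof.** a. Embed $\alpha\in A_w$ in $w$ as far to the left as possible, and let $q$ be the position of its last state. Then $q$ determines $A_w/\alpha$, which gives the inequality. The path $(\alpha,j)$ is embedded by using the first $j$ after position $q$, and it lies outside $A_w$ if there is none. By (2) and downward induction on $q$, we get $u(\alpha)=(B_{w_q}\cdots B_{w_m}v)(w_q)$. Paths with one state give the identity.

b. List the different pairs (last state of $\alpha$, $A/\alpha$) in order of decreasing length of the longest member of $A/\alpha$. Let $w$ consist of their first components. This length decreases strictly along a path in $A$, so the path is a subsequence of $w$. ∎

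**Remark.** Take a free process with zero rewards, and start from the all-one vector. After the backups of $w$ the error is exactly $\beta^{h(A_w)}$. So the lower bounds below also hold for rules that choose each backup from the values computed so far.

## 2. Lower bounds for the number of backups.

**Theorem 2.1.** Suppose $h(A)\ge h\ge1$, with $h$ an integer.

a. $n_i(A)\ge\max(1,h/g_i)$ for all $i$.

b. $c(A)\ge h\min_Fc(F)$, where $F$ ranges over the feedback sets.

**Proof.** Take $w=w_1\dots w_m$ from lemma 1.1b. Every path with at most $h$ states is a subsequence of $w$.

a. Every state occurs in $w$. If $g_i<\infty$, start in $i$ and keep going round a shortest cycle. The first $h$ states include $i$ exactly $\lceil h/g_i\rceil$ times.

b. Let $e_q(i)$ be the largest $t\le h$ such that all paths from $i$ with at most $t$ states are subsequences of $w_q\dots w_m$. Then $e_{m+1}=0$ and $e_1=h$. If $i\ne w_q$, then $e_q(i)=e_{q+1}(i)$. If $i=w_q$, then
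$$e_q(i)=\min\Big(h,\;1+\min_{j:\,(i,j)\text{ an arc}}e_{q+1}(j)\Big).\tag{3}$$
Put $F_t=\{w_q\mid e_q(w_q)=t\}$ for $1\le t\le h$, so that $\sum_tc(F_t)\le c(w)$.

Given a cycle and $t$, take the largest $q$ for which $e_q(i)\ge t$ in some state $i$ of the cycle. Then $i=w_q$. The successor $j$ of $i$ on the cycle has $e_{q+1}(j)<t$, so $e_q(i)=t$ by (3). Hence every $F_t$ is a feedback set. ∎

## 3. A set of cheap stopping times.

In this section the arcs may have arbitrary positive lengths. The length of a path, the distance $d(i,j)$ and the numbers $g_i$ refer to these lengths.

**Definition 3.1.** For $X\subset S$ and $h>0$, a word *covers* $(X,h)$ if every path within $X$ of length less than $h$ is a subsequence of it.

With unit lengths and integer $h$, the word $w$ covers $(S,h)$ if and only if $h(A_w)\ge h$.

**Lemma 3.1.**

a. If $w$ covers $(X,h)$ and $w'$ covers $(X,h')$, then $ww'$ covers $(X,h+h')$.

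b. For $f\in X$ and $t\ge0$ put
$$O_t=\{j\in X\mid d(f,j)\le th\},\qquad I_t=\{j\in X\mid d(j,f)\le th\},$$
with distances taken either in $G$ or in the subgraph induced by $X$. If $w$ covers $(X\setminus O_t,h)$ and $w'$ covers $(O_{t+1},h)$, then $ww'$ covers $(X,h)$. The same holds with $I$ for $O$ and $w'w$ for $ww'$.

c. Take a word covering $(X,h)$ for each strong component $X$ of $G$. Their concatenation in topological order covers $(S,h)$.

**Proof.** a. Cut the path after its longest initial segment of length less than $h$. The remaining states form a path of length less than $h'$.

b. From its first state in $O_t$ onwards, the path stays in $O_{t+1}$. Up to its last state in $I_t$, it lies in $I_{t+1}$.

c. A path passes through the components in topological order. ∎

**Theorem 3.1.** Let $F$ be a feedback set with $\kappa\ge1$ states. Put
$$L=\log(2\kappa),\qquad R=\lfloor L\log L\rfloor+1,\qquad\Lambda=2R+1.$$
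For all costs $c$ and all $H>0$ there is a word $w$ that covers $(S,H)$ and satisfies
$$c(w)\le\sum_ic_i\max\Big(8,\frac{32\Lambda H}{g_i}\Big).$$

**Proof.** Define
$$m_i(h)=\begin{cases}2&\text{if }g_i>\Lambda h,\\2+2m_i(h/2)&\text{if }g_i\le\Lambda h.\end{cases}$$
In the second case $m_i(h)+2=2(m_i(h/2)+2)$. Induction gives $m_i(h)+2\le\max(4,8\Lambda h/g_i)$. It therefore suffices to achieve $c(w)\le4\sum_ic_im_i(H)$.

We may assume $c\ne0$, and we scale $c$ so that $\sum_ic_im_i(H)=\kappa$. Put
$$\mu_h(X)=|X\cap F|+\frac Hh\sum_{i\in X}c_im_i(h),\qquad\psi(x)=\max(x,x^{1+1/L}).$$
Whenever $\mu_h(X)\le2\kappa$, we shall construct a word $W(X,h)$ that covers $(X,h)$ and satisfies
$$\frac Hh\,c(W(X,h))\le\psi(\mu_h(X)).\tag{4}$$
This proves the theorem, because $\mu_H(S)=2\kappa$ and $\psi(2\kappa)=4\kappa$.

The construction is recursive. For $X=\emptyset$ take the empty word. Otherwise write $x=\mu_h(X)$ and distinguish two cases.

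*Case 1: there are $f,f'\in X\cap F$ with $d(f,f')>2Rh$.*

The balls $O_R$ around $f$ and $I_R$ around $f'$ are disjoint, so one of them has $\mu_h$-measure at most $x/2$. Suppose it is $O_R$; the other case is symmetric. For $0\le t\le R$ put
$$z_t=\mu_h(O_t),\qquad y_t=\log(x/z_t).$$
Since $f\in F$, we have $1\le z_t\le x/2$, and so $1\le y_t\le L$.

Some $t<R$ satisfies $y_t\le(1+1/L)y_{t+1}$. Otherwise we would have $y_0>(1+1/L)^R\ge2^{R/L}>L$. For this $t$,
$$z_{t+1}^{1+1/L}\le z_tx^{1/L}.$$
Define
$$W(X,h)=W(X\setminus O_t,h)\,W(O_{t+1},h).$$
Both sets are proper subsets of $X$, and the word covers $(X,h)$ by lemma 3.1b. Inequality (4) follows from
$$\psi(x-z_t)+\psi(z_{t+1})\le(x-z_t)x^{1/L}+z_tx^{1/L}=\psi(x).$$

*Case 2: $d(f,f')\le2Rh$ for all $f,f'\in X\cap F$.*

Let $Y=\{i\in X\mid g_i\le\Lambda h\}$. Let the word $V$ list the acyclic set $X\setminus F$ in topological order, and let $Z$ list $X\cap F$. Define
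$$W(X,h)=V\,Z\,W(Y,h/2)\,W(Y,h/2)\,V.$$

Consider a path in $X$ of length less than $h$. If it visits $F$ at most once, it is a subsequence of $VZV$. Otherwise take its segment from the first to the last visit. A shortest return path completes this segment to a closed path of positive length less than $h+2Rh=\Lambda h$. So the whole segment lies in $Y$, and by lemma 3.1a it is a subsequence of $W(Y,h/2)W(Y,h/2)$. The parts before and after it are subsequences of $V$. Thus $W(X,h)$ covers $(X,h)$.

Put $b=2(H/h)c(X)$. The recursion for $m_i$ gives $b+\mu_{h/2}(Y)\le x$. As $\psi$ has slope at least one,
$$\frac Hh\,c(W(X,h))\le b+\psi(\mu_{h/2}(Y))\le\psi(x).$$

Case 1 makes $X$ smaller. Case 2 halves $h$, and it gives $Y=\emptyset$ once $\Lambda h<\min_ig_i$. Hence the recursion ends, at a depth bounded independently of $c$. ∎

## 4. The price of contraction.

We return to unit lengths, and write $\lambda=\log(4\Phi)\log\log(4\Phi)$.

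**Theorem 4.1.** There is an absolute constant $C$ such that for every graph $G$ the following holds.

a. For all costs $c$ and integers $h\ge1$,
$$\frac12\sum_ic_i\Big(1+\frac h{g_i}\Big)\le\min_{h(A)\ge h}c(A)\le C\sum_ic_i\Big(1+\frac{\lambda h}{g_i}\Big).$$

b. $\Phi(c)\le\Pi(c)\le C\lambda\Phi(c)$.

c. For every integer $h\ge N^2$ there is one go ahead set $A$ of depth at least $h$ such that
$$\frac h{g_i}\le n_i(A)\le C\lambda\frac h{g_i}$$
for all states $i$ that lie on a cycle.

**Proof.** The lower bounds follow from theorem 2.1a.

a, b. Apply theorem 3.1 to a smallest feedback set, with unit costs and $H\to\infty$. Together with theorem 2.1b and lemma 1.1a, this gives
$$\kappa\le\Pi\le32\Lambda\Phi.$$
Since $\Lambda=O(\sqrt\kappa)$, we obtain $\kappa=O(\Phi^2)$, and hence $\Lambda=O(\lambda)$. Theorem 3.1 with arbitrary costs now gives a, and $h\to\infty$ gives b.

c. Put $H=\lceil h/(N+1)\rceil\ge N$ and $b_i=\max(8,32\Lambda H/g_i)$. As $c$ varies, the construction in theorem 3.1 produces finitely many words. For every $c\ge0$, one of them has $c(w)\le\sum_ic_ib_i$. By the separation theorem, some convex combination of their count vectors is at most $(b_i)$ in every component. By Carathéodory's theorem we may use at most $N+1$ words, with weights $\theta_s$.

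Concatenate $\lfloor2(N+1)\theta_s\rfloor$ copies of the $s$-th word, for all $s$. There are at least $N+1$ copies in total, so the depth is at least $h$. State $i$ occurs at most $2(N+1)b_i$ times. If $i$ lies on a cycle, then $g_i\le N\le H$. Since $(N+1)H\le2h$, the count is then at most $128\Lambda h/g_i$. ∎

**Example 4.1.** A machine has $m$ components, with ages in $\{0,\dots,n-1\}$. In each period a component either ages by one or returns to age 0, through failure or replacement. Here $N=n^m$.

A cycle must renew every component, so $g_{(a_1,\dots,a_m)}=1+\max_ja_j$ and
$$\Phi=\sum_{t=1}^n\frac{t^m-(t-1)^m}t.$$
This is about $\ln N$ for $m=1$, and of order $N^{1-1/m}$ for fixed $m\ge2$. Complete sweeps pay $N$ backups per factor $\beta$ in any order, by theorem 2.1a applied to the state $(0,\dots,0)$.

We next examine the factor $\lambda$. A *fractional feedback set* gives nonnegative weights $x_i$ to the vertices, with total at least one on each cycle. Its cost is $\sum_ic_ix_i$. Let $\Gamma(n)$ be the supremum of the ratio between the least costs of a feedback set and of a fractional one, over graphs with a cycle, at most $n$ vertices and positive costs. It is known that $\Gamma(n)=\Omega(\log n)$ and $\Gamma(n)=O(\log n\log\log n)$ ([14], [15]). Let $\rho(N)$ be the supremum of $\Pi(c)/\Phi(c)$ over graphs with at most $N$ states and positive costs.

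**Theorem 4.2.**

a. There are graphs with arbitrarily large $\Phi$ and $\Pi\ge\frac1{30}\Phi\log\Phi$.

b. $\Gamma(n)\le4\rho(2n^2)$.

c. $\rho(N)\le1+\Gamma(N^2)$.

**Proof.** In a and b we finish the construction by repeatedly deleting states without a successor. This affects no cycle.

a. We use the standard random graph with deletions. Take $n$ vertices, with $n$ a large multiple of 4, and include each arc independently with probability $32/n$. Except with probability at most $3^ne^{-2n}$, any two disjoint sets of size $n/4$ are joined by arcs in both directions. In that case every acyclic set has fewer than $n/2$ vertices.

The expected number of cycles of length at most $\frac1{10}\log n$ is at most $2\sqrt n$. Delete a vertex from each. For some outcome the remaining graph has $\Phi\le10n/\log n$, and all its feedback sets have at least $n/3$ states. Theorem 2.1b gives $\Pi\ge n/3$, which implies the inequality. Theorem 4.1b shows that $\Phi\to\infty$.

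b. Let $x\le1$ be an optimal fractional feedback set in a graph with at most $n$ vertices. Call $i$ large if $x_i\ge1/(2n)$. The large vertices of any cycle have total weight at least $\frac12$.

Replace each large $i$ by a chain of $\lceil2nx_i\rceil\le4nx_i$ states, each of cost $c_i$, and omit the other vertices. Join the end of chain $i$ to the start of chain $j$ if some path of positive length from $i$ to $j$ has no large interior vertex. The new graph has at most $2n^2$ states, and all its cycles have length at least $n$. So $\Phi(c)\le4\sum_ic_ix_i$. A feedback set of the new graph yields one of the old graph at no greater cost. Now apply theorem 2.1b.

c. By lemma 3.1a and c we may suppose that $G$ is strongly connected. Define a graph $G^*$ on the pairs $(i,t)$ with $1\le t<N$. It has two kinds of arcs:

- from $(i,t)$ to $(i,t-1)$, if $t\ge2$;
- from $(i,t)$ to $(j,s)$, if $G$ has a path from $i$ to $j$ whose length lies in $[1,s-t+1]$.

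Around a cycle of $G^*$ with $l$ vertices, the numbers $s-t+1$ add up to $l$, and at least one arc is of the second kind. So its states lie on a closed path of $G$ of positive length at most $l$, and they all have $g_i\le l$. Thus $x_{(i,t)}=1/g_i$ is a fractional feedback set. Give $(i,t)$ the cost $c_i$. Then $G^*$ has a feedback set $F^*$ of cost at most $\Gamma(N^2)N\Phi(c)$.

For each $i$, divide $\{0,\dots,N-1\}$ into intervals by cutting between $t-1$ and $t$ whenever $(i,t)\in F^*$. For each arc $(i,j)$ of $G$ and each $t<N-1$, draw an arc from the interval of $i$ containing $t$ to the interval of $j$ containing $t+1$.

This graph of intervals is acyclic. Indeed, suppose we follow a cycle in it, moving monotonically in $t$ within each interval. The arcs increase $t$, so there must be steps from some $(i,t)$ down to $(i,t-1)$. The starting points of these steps, taken in order, form a closed path in $G^*$ that avoids $F^*$. This is impossible.

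List the intervals in topological order, and write down their states. The resulting word covers $(S,N)$ and costs $c(S)+c(F^*)$. Since $c(S)\le N\Phi(c)$, the assertion follows. ∎

A nonzero *transition memoryless* stopping time [1] stops after the first transition that belongs to a given set $T$ of arcs. Its go ahead set is finite if and only if $T$ meets every cycle, and then $n_i=1$ for all $i$. Every Gauss–Seidel sweep is of this kind, with $T$ the set of arcs that do not point forward in its word.

**Theorem 4.3.**

a. For every $g\ge2$ there is a graph with $N=g^2$ states, all $g_i=g$, and $\Pi\le4\sqrt N$, on which finite transition memoryless stopping times need at least $N/2$ backups per factor $\beta$. This holds even if the stopping time is changed at every iteration.

b. On any graph in which all $g_i$ are equal, repetition of a suitable sweep needs $O(\sqrt{\lambda N})\,\Pi$ backups per factor $\beta$.

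**Proof.** a. Take disjoint cycles $Z_0,\dots,Z_{g-1}$ of length $g$, and add all arcs from $Z_s$ to $Z_{s+1}$, with indices modulo $g$. Then all $g_i=g$. Let the word $u_s$ go twice round $Z_s$. The word $(u_0\dots u_{g-1})^2$ has $4N$ letters and covers $(S,g)$. So $\Pi\le4\sqrt N$.

Any admissible $T$ contains an arc of each $Z_s$. From any state, a free process can move to the tail of such an arc in the next cycle and then traverse it. It is thereby stopped within two steps. With zero rewards and $v\ge0$, this gives $(U_Av)(i)\ge\beta^2\min_jv(j)$. Starting from the all-one vector, the error after $m$ iterations, or $mN$ backups, is at least $\beta^{2m}$.

b. Let all $g_i=g$, so that $\Phi=N/g$. Let $F$ be a smallest feedback set; its size is $\kappa\le\Pi\le C\lambda N/g$. Let the word $\pi$ list $F$ first, and then the other states in topological order.

A path with at most $g$ states has no repetitions. Cutting it before each state of $F$ gives at most $\kappa+1$ subsequences of $\pi$. So $\pi^{\kappa+1}$ covers $(S,g)$, while $\pi$ covers $(S,1)$. The number of backups per factor $\beta$ is therefore at most
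$$\Phi\min(g,\kappa+1)\le\Phi\sqrt{g(\kappa+1)}=O(\sqrt{\lambda N})\,\Pi.\qquad∎$$

An arc of very small probability can create short cycles. The next theorem shows that such arcs need not destroy the gain.

**Theorem 4.4.** Let $G_0$ be a spanning subgraph of $G$, with shortest cycle lengths $g^0_i$. Suppose that for every state and decision the arcs outside $G_0$ have total probability at most $\eta$. Put $\delta=\ln(1/\beta)$. Then for all costs $c$ and all $h>0$ there is a go ahead set with $\nu_A\le\beta^h$ and
$$c(A)=O\Big(\sum_ic_i\Big[1+\lambda h\Big(\frac1{g^0_i}+\eta+\delta\Big)\Big]\Big).$$

**Proof.** Give the arcs of $G_0$ length $\ell_{ij}=\frac12$, and the other arcs length $\frac12+1/(4\eta+\delta)$. Since $e^y-1\le2y$ on $[0,1]$,
$$\sum_jp^k_{ij}\beta^{1-\ell_{ij}}\le e^{-\delta/2}\Big(1+\frac{2\eta\delta}{4\eta+\delta}\Big)\le1.$$
So $M_n=\beta^{\,n-\ell(x_0,\dots,x_n)}$ is a supermartingale under every decision rule.

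Let $A=A_w$, where $w$ is given by theorem 3.1 for these lengths, for $H=h$ and for a smallest feedback set. The path $(x_0,\dots,x_\tau)$ is not in $A$, so its length is at least $h$. As $\tau$ is bounded, $E\beta^\tau\le\beta^hEM_\tau\le\beta^h$. The cost bound follows from $\Lambda=O(\lambda)$ and from $1/g_i\le2/g_i^0+4\eta+\delta$ for the new lengths. ∎

## 5. Finding a procedure in nearly linear time.

Theorem 3.1 uses all the numbers $g_i$ and many distances. At the expense of a somewhat larger loss we can do without them. Lengths are again one, $N\ge2$, and $E$ is the set of arcs.

**Theorem 5.1.** Given $G$ and an integer $h\ge1$, a randomized algorithm finds in expected time $O(|E|\log^2N)$ a description, by concatenations and repetitions, of a word $w$ that always covers $(S,h)$. For every state $i$, the expectation of $|w|_i$ is
$$O\Big(1+\frac{h\log^2N}{g_i}\Big).$$

**Proof.** We first cover $(S,H)$ for $1\le H\le N$. Put
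$$s=\lceil\log_{4/3}N\rceil+\lceil\log N\rceil+2,\qquad\theta=\frac1{2s},$$
$$Q=\lceil8\ln(12Ns)\rceil,\qquad R=\lceil2s\ln(12Ns)\rceil.$$
An attempt begins with the call $(S,H)$. A call $(X,h)$ with $h\le1$ returns a list of $X$. For $h>1$ it proceeds as follows.

1. Draw $Q$ independent uniform samples from $X$, and compute distances from and to them within $X$. Call $f\in X$ *out-light* if at most half of the samples are within distance $Rh$ from $f$. Define *in-light* symmetrically. Put $Y=X$.

2. While $Y$ contains a light state $f$, draw an integer $t\ge0$ with $P(t\ge n)=(1-\theta)^n$. Let $J_t$ and $J_{t+1}$ be the balls of lemma 3.1b around $f$, in a light direction fixed before the draw, with distances within $Y$. Abandon the attempt if $t\ge R$ or $|J_{t+1}|>\frac34|X|$. Otherwise create the call $(J_{t+1},h)$ and remove $J_t$ from $Y$.

3. If the final $Y$ is empty, or is one state without a loop, list it. Otherwise create the call $(Y,h/2)$ and use its word twice.

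Lemma 3.1a and b assemble these words into one that covers $(X,h)$. Attempts are repeated until one succeeds.

*Copies.* Regard the calls and lists as a tree. Each new call reduces $|X|$ by a factor $\frac34$ or halves $h$, so the tree has at most $s$ generations. In step 2, conditionally on the past,
$$P(i\in J_t)\ge(1-\theta)P(i\in J_{t+1}).$$
Within one call, state $i$ is removed at most once, and it reaches step 3 only if it is never removed. Hence the expected number of children that contain $i$ is at most $(1-\theta)^{-1}$.

Carry each list unchanged into the later generations. The expected number of nodes containing $i$ in any generation is then at most $(1-\theta)^{-s}\le2$. In particular, the expected number of lists containing $i$ is at most 2.

*Failure.* Suppose a ball of radius $Rh$ within $X$ has more than $\frac34|X|$ states. By Hoeffding's inequality, its centre is declared light in that direction with probability at most $e^{-Q/8}$. Each state is a centre at most once per call. So a call fails with probability at most
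$$|X|\big(2e^{-Q/8}+e^{-\theta R}\big)\le\frac{|X|}{4Ns}.$$
The expected sum of $|X|$ over all calls is at most $2Ns$. Thus an attempt succeeds with probability at least $\frac12$.

*Repetitions.* Suppose step 3 passes $i$ to a call $(Y,h/2)$. Either $i$ has a loop, or $Y$ contains another state $j$. In the second case neither state is light. Then some sample is within $Rh$ from $i$ and within $Rh$ to $j$, and likewise with $i$ and $j$ exchanged. In both cases $g_i\le4Rh=8R(h/2)$.

A list made by a call with parameter $h'$ occurs $H/h'$ times in the word. If it contains $i$, we have just shown that $h'=H$ or $g_i\le8Rh'$. Given success, the expectation of $|w|_i$ is therefore at most $4\max(1,8RH/g_i)$, and $R=O(\log^2N)$.

*Time.* A call performs $2Q$ breadth first searches in $X$, and one search for each ball. A search takes time proportional to the total degree of the set concerned. By the bound on copies, the expected total is $O(Qs|E|)=O(|E|\log^2N)$.

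For $h>N$, treat each strong component separately, with $H=N$ and the same parameters. If the component contains a cycle, repeat its word $\lceil h/N\rceil$ times. Then apply lemma 3.1c. The bound is preserved, because $g_i\le N$ in the repeated components. ∎

**Corollary 5.1.** Let $c_i$ be the number of positive probabilities $p^k_{ij}$ in state $i$. The error of any starting vector can be reduced by a factor $\varepsilon\in(0,1)$ in an expected number
$$O\Big(\log^2N\,\sum_ic_i\Big[1+\frac{\ln(1/\varepsilon)}{(1-\beta)\,g_i}\Big]\Big)$$
of operations, including the construction of the procedure.

**Proof.** Apply theorem 5.1 to the transition graph, with $h=\lceil\ln(1/\varepsilon)/(1-\beta)\rceil$. Carry out the backups of $w$ from right to left, and use lemma 1.1a and (1). ∎

**Remark.** Suppose only that the new value in state $i$ depends on the values in its successors with Lipschitz constant $\beta$ in the supremum norm. By (3) and induction, the backups of $w_q\dots w_m$ leave an error in state $i$ of at most $\beta^{e_q(i)}$ times the initial error. So the words of theorems 4.1 and 5.1 serve equally for discounted zero-sum Markov games.

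**Conclusion.** The work needed for a guaranteed contraction radius is determined, up to the factor $\lambda$, by the shortest return times of the states. Attaining it requires in general stopping times that are not transition memoryless. The lower bounds concern procedures composed of backups, and they are attained by the deterministic processes on the graph. A particular stochastic process may allow cheaper stopping times. Extrapolation, over-relaxation and the exact solution of subproblems lie outside this cost model.
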